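# ON THE LOSS INCURRED BY USING A LINEAR RULE TO CLASSIFY AN INDIVIDUAL INTO ONE OF TWO NORMAL POPULATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When a patient or a manufactured part is assigned to one of two groups, the two possible mistakes are seldom equally serious. One often tolerates a moderate probability α of the first and asks that the probability β of the second be very small. For two known normal populations with a common covariance matrix the best critical region is a half-space. For parameters estimated from samples, Wald[1] proposed a half-space with estimated coefficients. He set aside Hotelling's statistic because it is designed for a much wider class of alternatives. We ask how much can be gained by a better half-space, and how much by a region of another shape.

Suppose that there are $p\ge2$ scores, that the two samples together contain $N\ge p+2$ individuals, and that nothing is known about the parameters except that the Mahalanobis distance is at least Δ. Error probabilities are averaged over the samples and maximized over the parameters. We prove the following.

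(i) Let the sample sizes, $p$ and α be fixed and let $\Delta\to\infty$. Every rule whose critical region is a half-space, or merely convex, has β at least of order $\Delta^{-(N-p)}$. Wald's rule attains this order.

(ii) In the same circumstances Hotelling's test makes β exponentially small in $\Delta^2$. We find the best exponent that any rule can attain.

(iii) Let both samples be large, with $p/N$ tending to a limit below 1. We find the limit of $\Delta/\sqrt N$ needed for given exponential rates of α and β, both for linear rules and for all rules. When α is fixed and $p=o(N)$, linear rules attain the best rate if and only if $\lim\Delta^2/N\le1$.

Earlier work has mostly concerned particular rules. Anderson and later writers[2] refined the cut-off point of the linear statistic. Wang, Xia, Bao and Tong[3] constructed a linear rule whose conditional size is controlled with high probability, and bounded the second error of that rule from both sides. Das Gupta[4] proved optimum properties of the likelihood ratio rule among invariant rules. Cai and Zhang[5] obtained minimax rates over all rules, for equally weighted errors, covariance matrices with eigenvalues bounded above and below, and $\Delta^2=o(N)$. In their setting a linear rule is rate optimal. That leaving the model class can help is known in least squares and logistic regression.[6] I know of no earlier lower bound that separates linear from unrestricted rules in Wald's problem.

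**2. Statement of the problem.** Let $\pi_1$ and $\pi_2$ be $p$-variate normal populations with means $\mu,\nu$ and a common positive definite covariance matrix Σ, all unknown. Their distance $D$ is given by

$$D^2=(\nu-\mu)'\Sigma^{-1}(\nu-\mu).\tag{1}$$

Let $S$ denote a pair of independent samples of sizes $N_1,N_2\ge1$ from $\pi_1,\pi_2$. Put

$$N=N_1+N_2,\qquad n=N-2,\qquad k=N-p .$$

We assume throughout that $p\ge2$ and $k\ge2$. A further independent observation $z$ comes from $\pi_i$ under the hypothesis $H_i$ $(i=1,2)$.

A *rule* is a measurable decision to accept or reject $H_1$, based on $S$, $z$ and possibly an independent random variable ω. Its critical region is the set of $z$ for which it rejects, given $S$ and ω. The rule is *linear* if this region always has the form $\{z:l'z\ge l_0\}$, and *convex* if it is always convex. The dependence of the region on $S$ and ω is arbitrary. In particular, no invariance is assumed.

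A rule has *strength* $(\alpha,\beta)$ *at distance* Δ if, for all parameter values with $D\ge\Delta$, it rejects with probability at most α under $H_1$ and accepts with probability at most β under $H_2$. These probabilities refer to the joint distribution of $S$, $z$ and ω. Let $\Delta_A(\alpha,\beta)$ be the infimum of the distances at which some rule has this strength, and let $\Delta_L(\alpha,\beta)$ be the same infimum for linear rules.

Write Φ for the standard normal distribution function. For $\alpha,\beta<\frac12$ the Neyman–Pearson lemma gives

$$\Delta_L\ge\Delta_A\ge\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta).\tag{2}$$

With known parameters both inequalities would be equalities. Our problem is to determine $\Delta_L$ and $\Delta_A$.

**3. The statistics to be used.** Let $\bar x,\bar y$ be the sample means, let $d=\bar y-\bar x$, and let $A$ be the pooled matrix of sums of squares and products. Put

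$$\tau=\frac{(z-\bar x)'A^{-1}d}{d'A^{-1}d},\qquad h=(z-\bar x)'A^{-1}(z-\bar x)-\tau^2d'A^{-1}d,\qquad \bar\sigma^2=n\,d'A^{-1}d.\tag{3}$$

In the metric defined by $A^{-1}$, τ gives the position of $z$ along the line through $\bar x$ and $\bar y$, and $h$ is its squared distance from that line. Wald's critical region, his formula (16), is

$$\tau\bar\sigma\ge\lambda .\tag{4}$$

For equally weighted errors he obtains $\tau\ge\frac12$. Neither region involves $h$.

These statistics are affine invariant, so in studying them we take $\Sigma=I$. Put $\xi=d-(\nu-\mu)$. Let $\epsilon=z-\bar x$ under $H_1$ and $\epsilon=z-\bar y$ under $H_2$. Let $\epsilon_1$ be the component of ε along $d$, and $\epsilon_2$ the length of its component perpendicular to $d$. We need a representation of a familiar kind.[7]

LEMMA 1. *Under $H_i$,*

$$(\tau-i+1)|d|=\epsilon_1+Z\sqrt h,\qquad h=\epsilon_2^2/\chi_k^2,\qquad \bar\sigma^2=n|d|^2/\chi_{k-1}^2,\tag{5}$$

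*where $Z$ is standard normal, $\chi_k^2$ and $\chi^2_{k-1}$ are chi-square variates with the indicated degrees of freedom, and these three are independent of one another and of $(\bar x,\bar y,z)$.*

PROOF. The Wishart matrix $A$ is independent of $(\bar x,\bar y,z)$. Given the latter, choose orthonormal axes such that $d=|d|e_p$ and $\epsilon=\epsilon_2e_{p-1}+\epsilon_1e_p$. In Bartlett's decomposition $A=LL'$, with $L$ lower triangular, we may write $L_{p-1,p-1}=\chi_k$, $L_{pp}=\chi_{k-1}$ and $L_{p,p-1}=-Z$. Then

$$L^{-1}d=\frac{|d|}{\chi_{k-1}}e_p,\qquad L^{-1}\epsilon=\frac{\epsilon_2}{\chi_k}e_{p-1}+\frac{\epsilon_1+Z\epsilon_2/\chi_k}{\chi_{k-1}}e_p .$$

Substitution in (3) gives (5).

Formula (5) explains the results. The statistic τ is unreliable when $h$ is large. If β is to be much smaller than α, we should spend the permitted size on rejecting $H_1$ in these cases. A half-space cannot do this, because the points with large $h$ surround the line on all sides.

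The quantity $1/(1+h)$ corresponds to the loss factor of adaptive signal detection, where Kelly's test makes a related correction.[8] For finite alphabets, Gutman[9] showed that a test comparing the new data with only one training sample can have the best error exponent. Hotelling's test will play a somewhat similar part here.

**4. The case of large samples.** We begin with two inequalities valid for all sample sizes. Let $B$ be distributed as $N/(N+1)$ times a beta variate with parameters $\frac{k+1}2,\frac{p-1}2$, and put $\psi(t)=E\,\Phi(-t\sqrt B)$.

LEMMA 2. *Let $t_1,t_2\ge0$, and let a rule have strength $(\alpha,\beta)$ at distance $\Delta=t_1+t_2$. Then for every $x>0$*

$$\frac{\alpha}{\Phi(-t_1\sqrt x)}+\frac{\beta}{\Phi(-t_2\sqrt x)}\ge P(B\le x).\tag{6}$$

*If the rule is linear, then also*

$$\frac{\alpha}{\psi(t_1)}+\frac{\beta}{\psi(t_2)}\ge1.\tag{7}$$

PROOF. We first reduce the problem to one of simple hypotheses by the averaging method of Hunt and Stein, arranged so as to preserve linearity.

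Write a point as $(u,w)$ with $u\in\mathbb R^{p-1}$. Let $\theta_0$ be the parameter point $\mu=0$, $\nu=\Delta e_p$, $\Sigma=I$. Let $G$ be the group of maps

$$(u,w)\mapsto(m+\Lambda u,\ w+m_0+m_1'u),$$

where Λ is lower triangular with positive diagonal. These maps commute with translation along $e_p$, and every point $g\theta_0$ has $D=\Delta$. Since $G$ is a solvable Lie group, it is amenable.[10] That is, there are random elements $g_j$ of $G$ such that, for each fixed $g\in G$, the total variation distance between the laws of $g_jg$ and $g_j$ tends to zero. We take them independent of everything else.

Subtract $\Delta e_p$ from the second sample and pool the $N$ points. Let $(\bar u,\bar w)$ be their mean, $LL'$ the triangular factorization of the centered sums of squares and products of $u$, and $\hat m$ the least squares slope of $w$ on $u$. Define $g_S\in G$ by

$$g_S(u,w)=(\bar u+Lu,\ w+\bar w+\hat m'Lu),$$

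and put $S^\circ=g_S^{-1}S$ and $\zeta=g_S^{-1}z$.

Under $\theta_0$ the standardized values of $u$ in the sample are independent of $(\bar u,L)$. Given all the values of $u$, the law of the regression residuals depends only on the standardized values. Moreover $(\sqrt N\bar w,L'\hat m)$ is then standard normal and independent of the residuals. Hence $S^\circ$ is independent of $(g_S,z)$, and so of ζ.

Let φ be the indicator of rejection. The probability of rejection at $g_j\theta_0$, averaged over $g_j$, is

$$E_{\theta_0}\varphi(g_jg_SS^\circ,\ g_jg_S\zeta,\ \omega).$$

By bounded convergence it differs from $E_{\theta_0}\varphi(g_jS^\circ,g_j\zeta,\omega)$ by $o(1)$, under either hypothesis. Given $(g_j,S^\circ,\omega)$, this last indicator is a test based on ζ alone, and it is linear in ζ if the rule is linear. Since (6) and (7) are linear in $(\alpha,\beta)$, it suffices to prove them for such tests.

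Write $\zeta=(r,e)$. The vector $r$ has the same symmetric distribution under both hypotheses, and $|r|^2$ is distributed as $(1+1/N)\chi^2_{p-1}/\chi^2_{k+1}$. Given $r$, the variate $e$ is normal with mean $(i-1)\Delta$ and variance $1+1/N+|r|^2$. We may therefore identify this variance with $1/B$.

By the Neyman–Pearson lemma, given $r$, either the first error has probability at least $\Phi(-t_1\sqrt B)$ or the second has probability at least $\Phi(-t_2\sqrt B)$. Integrating over $\{B\le x\}$ gives (6).

Now let the critical region be $se+v'r\ge l_0$. If $s\le0$, the two error probabilities have sum at least 1, and (7) holds. Otherwise take $s=1$ and put $e_0=e-(i-1)\Delta$. The variate $e_0+v'r$ is symmetric, and shifting a centered normal variate can only increase its two-sided tail probabilities. Hence for $t\ge0$

$$P(e_0+v'r\ge t)=\tfrac12P(|e_0+v'r|\ge t)\ge\tfrac12P(|e_0|\ge t)=\psi(t).$$

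If $l_0\le t_1$, the first error has probability at least $\psi(t_1)$. If $l_0>t_1$, the second has probability at least $\psi(t_2)$. This proves Lemma 2.

For the rest of this section let $N_1,N_2\to\infty$ and $p/N\to\gamma\in[0,1)$. For $0<x\le1$ define

$$J(x)=\frac{1-\gamma}2\log\frac{1-\gamma}x+\frac\gamma2\log\frac\gamma{1-x},\qquad I(y,x)=J(x)+\frac{xy^2}2 .\tag{8}$$

The second term of $J$ is omitted if $\gamma=0$, and $J(1)=\infty$ if $\gamma>0$. The function $J$ is strictly convex and has its minimum 0 at $1-\gamma$. The function $I$ is continuous with values in $[0,\infty]$ and has compact sublevel sets.

Call a sequence of events *negligible* if their probabilities are $O(e^{-KN})$ for every $K$. Since $p<N$ and both sample sizes tend to infinity, the event

$$|\bar x-\mu|+|\bar y-\nu|>\eta\sqrt N\tag{9}$$

is negligible for each $\eta>0$ when $\Sigma=I$.

LEMMA 3. *Put $Y=(\epsilon_1+Z\sqrt h)/\sqrt N$ and $\hat B=1/(1+h)$. Under either hypothesis, for any sequence of parameter values and any relatively closed set $F\subset\mathbb R\times(0,1]$,*

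$$\limsup N^{-1}\log P\{(Y,\hat B)\in F\}\le-\min_FI .$$

*Also $N^{-1}\log P(B\le x)\to-J(x)$ for $0<x\le1-\gamma$, and $P(B\le x)\to1$ for $x>1-\gamma$.*

PROOF. If ε is replaced by $z-Ez$, then $\epsilon_1$ becomes standard normal and $\epsilon_2$ becomes an independent $\chi_{p-1}$. The vector $(\epsilon_1,Z,\epsilon_2,\chi_k)/\sqrt N$ then obeys the large deviation principle on $\mathbb R^2\times[0,\infty)\times(0,\infty)$. Adding the usual normal and chi-square rates, we find the good rate function

$$\tfrac12(y_1^2+y_2^2)+\tfrac12(R-1-\log R)+J(x),\qquad R=y_3^2+y_4^2,\quad x=y_4^2/R .$$

By (9) the original vector is exponentially equivalent to this one, so it obeys the same principle.[11]

The pair $(Y,\hat B)$ is its image under the continuous map $(y,x)=(y_1+y_2y_3/y_4,\ y_4^2/R)$. For given $(y,x)$ the least value of $y_1^2+y_2^2$ is $xy^2$, and the best value of $R$ is 1. The contraction principle therefore gives the rate $I$. The same calculation for $(\chi_{p-1},\chi_{k+1})$ gives the rate $J$ for $B$, and the remaining statements follow.

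For $a\ge0$ define, on the compact interval where $J(x)\le a$,

$$f_a(x)=\sqrt{2(a-J(x))/x}.$$

Thus $I(y,x)\le a$ if and only if $J(x)\le a$ and $|y|\le f_a(x)$.

THEOREM 1. *Let $N_1,N_2\to\infty$, $p\ge2$ and $p/N\to\gamma\in[0,1)$. Let $\alpha,\beta\le\frac14$ vary so that $N^{-1}\log(1/\alpha)\to a$ and $N^{-1}\log(1/\beta)\to b$, where $0\le a,b<\infty$. Then*

$$\frac{\Delta_L}{\sqrt N}\to\max f_a+\max f_b,\qquad \frac{\Delta_A}{\sqrt N}\to\max\,(f_a+f_b),\tag{10}$$

*the last maximum being taken over the common domain. The two limits are equal if and only if $a=b$, or $\gamma=0$ and $\max(a,b)\le\frac12$.*

PROOF. By symmetry we may assume $a\le b$.

*Upper bounds.* Take $t_1>\max f_a$, $t_2>\max f_b$ and $\eta>0$. Use the linear region $\tau\ge t_1/(t_1+t_2)$. If $D\ge(t_1+t_2+\eta)\sqrt N$, then $|d|\ge(t_1+t_2)\sqrt N$ outside the event (9). By (5), an error of the first kind then implies $Y\ge t_1$, and one of the second kind implies $Y\le-t_2$. The minima of $I$ on these two sets exceed $a$ and $b$ respectively. By Lemma 3 the rule eventually has the required strength.

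Next take $a_1>a$ and $b_1>\max(a_1,b)$, and put $m=\max(f_{a_1}+f_{b_1})$. Reject $H_1$ if $J(\hat B)\ge a_1$, and otherwise reject it if

$$\tau\ge\frac{f_{a_1}(\hat B)}{f_{a_1}(\hat B)+f_{b_1}(\hat B)}.\tag{11}$$

Let $D\ge(m+\eta)\sqrt N$. Outside the event (9), an error of the first kind implies $I(Y,\hat B)\ge a_1$, and one of the second kind implies $I(Y,\hat B)\ge b_1$. Lemma 3 again gives the required strength. By compactness $m\to\max(f_a+f_b)$ as $a_1\downarrow a$ and $b_1\downarrow b$.

*Lower bounds.* There is nothing to prove if $b=0$, so let $b>0$. All the maxima are attained in $x\le1-\gamma$, since $f_a$ and $f_b$ decrease beyond that point. For such $x$ and $t\ge0$, Lemma 3 gives

$$\frac{\alpha}{P(B\le x)\,\Phi(-t\sqrt{Nx})}\to0\quad\text{whenever } I(t,x)<a,\tag{12}$$

and likewise for β and $b$.

The denominator in (12) is at most $\psi(t\sqrt N)$. Take $0\le t_2<\max f_b$. Take $0\le t_1<\max f_a$ if $a>0$, and $t_1=0$ if $a=0$. At the distance $(t_1+t_2)\sqrt N$ the left side of (7) is then at most $\frac12+o(1)$. So eventually no linear rule has the required strength there.

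For arbitrary rules, suppose first that $a>0$. Choose $x\le1-\gamma$ with $J(x)<a$, and $0\le t_1<f_a(x)$, $0\le t_2<f_b(x)$. By (12), inequality (6) eventually fails at the distance $(t_1+t_2)\sqrt N$. By continuity, $t_1+t_2$ can be brought arbitrarily near $\max(f_a+f_b)$.

If $a=0$, this maximum is $\sqrt{2b/(1-\gamma)}$. Take $t_1=0$, any positive $t_2$ below the maximum, and $x>1-\gamma$ with $xt_2^2<2b$. At the distance $t_2\sqrt N$ the left side of (6) is at most $\frac12+o(1)$, while the right side tends to 1. This proves (10).

*Equality.* The derivative of $f_a^2$ has the sign of $J-xJ'-a$. The function $J-xJ'$ is strictly decreasing and tends to $+\infty$ as $x\to0$. At $x=1-\gamma$ it equals 0 if $\gamma>0$, and $\frac12$ if $\gamma=0$. Hence $f_a$ has a unique maximum point $x_a$. This point solves $J-xJ'=a$, except that $x_a=1$ when $\gamma=0$ and $a\le\frac12$. The limits in (10) agree exactly when $x_a=x_b$. Theorem 1 is proved.

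As an illustration, let α be fixed, $p=o(N)$ and $\beta=e^{-bN}$. For $b>\frac12$ we have $x_b=e^{1-2b}$, and therefore

$$\frac{\Delta_A^2}N\to2b,\qquad \frac{\Delta_L^2}N\to\begin{cases}2b,& b\le\frac12,\\ e^{2b-1},& b>\frac12.\end{cases}\tag{13}$$

Unrestricted rules thus reach the bound (2) for known parameters at every $b$. Linear rules reach it only as long as $N\ge2\log(1/\beta)$.

**5. The case of samples of fixed size.** Now let $N_1,N_2,p$ be fixed. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $N_1,N_2,p$, and also on α where α is said to be fixed. Inequality (7) would yield the power $\Delta^{-(k+1)}$ for linear rules. A different argument gives the correct power and covers all convex rules.

LEMMA 4. *For fixed $\alpha<1$, every convex rule of strength $(\alpha,\beta)$ at a distance $\Delta\ge1$ satisfies $\beta\ge c\Delta^{-k}$.*

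PROOF. We shall compare populations that are thin in two directions with populations that are thin in one.

Write an observation as $(u,v,w)$, where $u\in\mathbb R^{p-2}$ is absent if $p=2$. To an individual from $\pi_i$ attach the row $x_i(u)=(1,\,i-1,\,u')$ of length $p$. Let $X$ be the $N\times p$ matrix of these rows for $S$, and let $V,W\in\mathbb R^N$ be the sample values of $v,w$. The variates $\varepsilon,\tilde\varepsilon$ below are independent and standard normal.

In the first family of populations, $u$ is standard normal and

$$v=x_i(u)a+\varepsilon/\Delta,\qquad w=x_i(u)\tilde a+\tilde\varepsilon/\Delta .\tag{14}$$

Give $a,\tilde a$ independent uniform distributions on $[1,2]^p$. Then $D^2=\Delta^2(a_2^2+\tilde a_2^2)\ge\Delta^2$. Let $P_1$ be the resulting law of $(a,\tilde a,S,z,\omega)$ under $H_1$, and $p_1(S)$ the marginal density of $S$. Extending the integrals over $a$ and $\tilde a$ to all of $\mathbb R^p$, we obtain

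$$p_1(S)\le\frac{C\Delta^{2k}}{\det X'X}.\tag{15}$$

Choose $K$, independent of Δ and of the rule, so that with $P_1$-probability at least $(1+\alpha)/2$ we have both $|z|\le K$ and

$$\|X\|,\quad(\det X'X)^{-1},\quad\Delta|V-Xa|,\quad\Delta|W-X\tilde a|\ \le K.\tag{16}$$

The rule accepts with probability at least $1-\alpha$. Let $\mathcal E$ be the event that (16) holds and that, given $(a,\tilde a,S,\omega)$, there is positive probability of an accepted $z$ with $|z|\le K$. Then $P_1(\mathcal E)\ge(1-\alpha)/2$.

On $\mathcal E$ some point with $|z|\le K$ lies outside the convex critical region. By separation, an open half-space with that point on its boundary is accepted. Hence so is an open unit ball contained in $\{|z|\le K+2\}$.

For $z=(u,v,w)$ put $s=v-x_2(u)a$ and $t=w-x_2(u)\tilde a$. The affine functions $s$ and $s\tilde a_2-ta_2$ of $z$ have gradients of length at least 1. Thus, for some $\eta>0$ depending only on $p$, at least half the volume of the ball satisfies

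$$|s|\ge\eta,\qquad|s\tilde a_2-ta_2|\ge\eta.\tag{17}$$

In the second family, $(u,v)$ is standard normal in both populations and

$$w=x_i(u)b+b_0v+|b_2|\,\varepsilon/\Delta .\tag{18}$$

Here $D=\Delta$ whenever $b_2\ne0$. Give $(b,b_0)$ the standard normal distribution on $\mathbb R^{p+1}$, and let $p_2(S,z)$ be the marginal density under $H_2$.

Suppose that $\mathcal E$ occurs and that $z$ is a point of the ball satisfying (17). Put

$$b_0^*=t/s,\qquad b^*=\tilde a-b_0^*a .$$

These coefficients are bounded, and $|b_2^*|\ge c$. With them the residual of $z$ in (18) is $t-b_0^*s=0$. The residual vector of the samples is

$$(W-X\tilde a)-b_0^*(V-Xa),$$

which has length at most $C/\Delta$.

For all $(b,b_0)$ in a ball of radius $c/\Delta$ about $(b^*,b_0^*)$, the residuals therefore remain below $C/\Delta$, and $c\le|b_2|\le C$. All the values of $u$ and $v$ are bounded. So the likelihood of the $N+1$ observations is at least $c\Delta^{N+1}$ on this ball, whose prior probability is at least $c\Delta^{-p-1}$. Hence

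$$p_2(S,z)\ge c\Delta^k.\tag{19}$$

Let $\mathcal A=\mathcal A(S,\omega)$ be the region of acceptance. From (15), (16) and (19),

$$\beta\ge E_\omega\!\int\!\!\int_{\mathcal A}p_2(S,z)\,dz\,dS=E_1\!\left[\frac1{p_1(S)}\int_{\mathcal A}p_2(S,z)\,dz\right]\ge c\,P_1(\mathcal E)\,\frac{\Delta^k}{\Delta^{2k}} .$$

This proves Lemma 4.

For unrestricted rules we follow Wald in regarding each score as a vector with one coordinate per observation. We work in $\mathbb R^{N+1}$, the last coordinate belonging to $z$. Let $M$ be the $(N+1)\times p$ matrix whose columns are the vector $\mathbf 1$ of ones and the first $p-1$ score vectors. Let $w$ now be the last score vector. Let $\ell_i$ be the indicator vector of the individuals who come from $\pi_2$ under $H_i$, so that $\ell_2-\ell_1=e_{N+1}$.

LEMMA 5. *There is a constant $c_0>0$ such that every rule of strength $(\alpha,\beta)$ at a distance $\Delta>0$ satisfies*

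$$\alpha+\beta e^{4t^2\Delta^2}\ge c_0t^k\qquad(0<t\le1).\tag{20}$$

PROOF. Let the first $p-1$ scores be independent and standard normal in both populations. Under $H_i$ let $w=\delta\ell_i+Mb+\varepsilon$, with ε standard normal in $\mathbb R^{N+1}$. Then $D=|\delta|$.

Let $\mathcal E$ be the event that

$$|\ell_2-s\ell_1-Mb^\circ|\le t\quad\text{for some } s\in[1,2],\ |b^\circ|\le2.$$

Condition on the matrix $M_0$ of the first $p-1$ columns of $M$. The event occurs if the last column lies within distance $t$ of the set

$$\{\rho(\ell_2-s\ell_1-M_0v):\ \rho,s\in[1,2],\ |v|\le1\}.$$

Almost surely this set has positive volume in a subspace of dimension $p+1$, that is, of codimension $k$. The conditional probability is therefore at least $c(M_0)t^k$ with $c(M_0)>0$. Thus $P(\mathcal E)\ge ct^k$.

Fix $M$ in $\mathcal E$, with corresponding $s$ and $b^\circ$. Let $\alpha_M(\delta,b)$ and $\beta_M(\delta,b)$ be the conditional error probabilities. For $\Delta\le\delta\le2\Delta$, the mean of $w$ under $H_2$ with parameters $(\delta,b)$ is within $2t\Delta$ of its mean under $H_1$ with parameters $(s\delta,b+\delta b^\circ)$. For this pair Schwarz's inequality gives $(1-\alpha_M)^2\le e^{4t^2\Delta^2}\beta_M$. Hence

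$$\alpha_M(s\delta,\,b+\delta b^\circ)+e^{4t^2\Delta^2}\beta_M(\delta,b)\ge\tfrac34 .$$

Average this over $R_2=[\Delta,2\Delta]\times\{|b|\le\Delta\}$. The map $(\delta,b)\mapsto(s\delta,b+\delta b^\circ)$ has Jacobian $s\ge1$ and carries $R_2$ into $R_1=[\Delta,4\Delta]\times\{|b|\le5\Delta\}$. So the average of the first term is at most $3\cdot5^p$ times the average of $\alpha_M$ over $R_1$. Neither $R_1$ nor $R_2$ depends on $M$, and $D\ge\Delta$ on both. Integration over $M$ now gives (20).

THEOREM 2. *Let $N_1,N_2$ and $p\ge2$ be fixed, with $k=N_1+N_2-p\ge2$. For all $0<\beta\le\alpha\le\frac14$,*

$$\Delta_L\asymp\beta^{-1/k},\qquad \Delta_A\asymp\alpha^{-1/k}\sqrt{1+\log(\alpha/\beta)},\tag{21}$$

*where $\asymp$ means that the ratio lies between positive constants depending only on $N_1,N_2,p$. The first relation remains true if all convex rules are admitted.*

*Moreover, for fixed $\alpha\in(0,1)$ there is a constant λ for which Wald's region (4) has size at most α for all parameter values, and probability of an error of the second kind at most $CD^{-k}$.*

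PROOF. By (2), every distance at which the strength can be attained exceeds 1. Lemma 4, with $\alpha=\frac14$, gives the lower bound for convex and linear rules.

Lemma 5 with $t=1/\Delta$ gives $\Delta_A\ge c\alpha^{-1/k}$. If $\alpha\le c_0/2$, we may also take $t^k=2\alpha/c_0$, which gives $\Delta_A^2\ge c\alpha^{-2/k}\log(\alpha/\beta)$. These two estimates yield the lower bound for $\Delta_A$. If $\alpha>c_0/2$, that bound follows from (2).

For the upper bounds we use Lemma 1. The laws of ε and ξ are normal and free of the parameters. Since $P(\chi_k\le t)\le Ct^k$, we have

$$P(h\ge t^2)\le Ct^{-k}\qquad(t>0).\tag{22}$$

Let $D\ge\Delta\ge1$. Under either hypothesis, an error of the region $\tau\ge\frac12$ implies that $|\epsilon|+|\xi|\ge\Delta/4$ or $|Z|\sqrt h\ge\Delta/4$. Since $Z$ is independent of $h$, for $1\le H\le\infty$ we obtain

$$P(\text{error},\ h<H^2)\le Ce^{-c\Delta^2}+C\Delta^{-k}E\Big[|Z|^k;\ |Z|\ge\frac\Delta{4H}\Big]\le C\Delta^{-k}e^{-c\Delta^2/H^2}.\tag{23}$$

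The case $H=\infty$ gives $\Delta_L\le C\beta^{-1/k}$.

Now use the critical region

$$\tau\ge\tfrac12\quad\text{or}\quad h\ge H^2.\tag{24}$$

Its error probabilities are at most $C(H^{-k}+\Delta^{-k})$ and $C\Delta^{-k}e^{-c\Delta^2/H^2}$, where we may suppose $c\le1\le C$. With these same constants choose

$$H^k=2C/\alpha,\qquad \Delta^2=H^2\{1+\log(\alpha/\beta)\}/c .$$

The two probabilities are then at most α and β, and (21) is proved.

Finally, under $H_1$ we have $\tau\bar\sigma\le\sqrt n\,|\epsilon|(1+|Z|/\chi_k)/\chi_{k-1}$. The law of the right side is free of the parameters, so a suitable $\lambda>0$ exists. Under $H_2$, acceptance by (4) implies

$$D\le|\xi|+|\epsilon|+\lambda\chi_{k-1}/\sqrt n+|Z|\sqrt h .$$

By (22) this has probability at most $CD^{-k}$. Theorem 2 is proved.

For fixed α the second relation in (21) can be made exact. Put $\kappa=N_1/(N_1+1)$, and let

$$T_1^2=\kappa n(z-\bar x)'A^{-1}(z-\bar x)$$

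be Hotelling's statistic for $H_1$. Let $q$ and $q_1$ be the lower α-quantiles of the beta distributions with parameters $\big(\frac k2,\frac{p-1}2\big)$ and $\big(\frac{k-1}2,\frac p2\big)$ respectively.

THEOREM 3. *Fix $N_1,N_2$, $p\ge2$ with $k\ge2$, and $\alpha\in(0,1)$. Let $\beta_A(\Delta)$ be the infimum of the β for which some rule has strength $(\alpha,\beta)$ at distance Δ. Then*

$$\beta_A(\Delta)=\exp\{-\tfrac12(\kappa q+o(1))\Delta^2\}\qquad(\Delta\to\infty).\tag{25}$$

*The region $T_1^2\ge n(1/q_1-1)$ has size exactly α for all parameter values, and its probability of an error of the second kind is at most $P(\chi^2_{N+1}\ge\kappa q_1D^2)$.*

PROOF. Let $Q$ be the squared distance from $\ell_2$ to the span of $M$ and $w$. Let $Q_1\le Q$ be its squared distance to the span of $M$, $w$ and $\ell_1$. In the latter we may replace $\ell_2$ by $e_{N+1}$, and the usual formula for the leverage of an observation gives $Q_1=\kappa/(1+T_1^2/n)$.

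Both statistics are affine invariant. We therefore take $\mu=0$, $\nu=De_p$ and $\Sigma=I$, so that $w=D\ell_i+\varepsilon$. Under $H_2$,

$$Q_1\le Q\le|\ell_2-w/D|^2=|\varepsilon|^2/D^2.\tag{26}$$

Now suppose that $H_1$ holds. The orthogonal complement of $\mathbf 1$ and $\ell_1$ has dimension $N-1$, and the projection of $\ell_2$ on it has squared length κ. After the span of $j$ independent standard normal vectors is removed as well, the fraction of this squared length that remains is a beta variate with parameters $\frac{N-1-j}2,\frac j2$. The case $j=p$ shows that $P(Q_1\le\kappa q_1)=\alpha$. Together with (26) this proves the statement about $T_1^2$.

Let $Q_\infty$ be the squared distance from $\ell_2$ to the span of $M$ and $\ell_1$. The case $j=p-1$ shows that $P(Q_\infty\le\kappa q)=\alpha$. Under $H_1$ we have $w/D\to\ell_1$ as $D\to\infty$, so $Q\to Q_\infty$ almost surely. Hence, for $0<q^*<q$ and large Δ, the region $Q\le\kappa q^*$ has size at most α for all $D\ge\Delta$. By (26) its second error has probability at most $P(\chi^2_{N+1}\ge\kappa q^*\Delta^2)$. Letting $q^*\uparrow q$ gives the upper bound in (25).

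For the lower bound take $q^*>q$. Then $P(Q_\infty<\kappa q^*)>\alpha$. Also $Q_\infty$ is the infimum of $|\ell_2-s\ell_1-Mb|^2$ over a countable dense set of pairs $(s,b)$ with $s\ne0$. So there are a finite set $\mathcal F$ of such pairs and numbers $K,\eta>0$, none depending on Δ, for which the event

$$|\varepsilon|\le K,\qquad|\ell_2-s\ell_1-Mb|^2<\kappa q^*\ \text{ for some }(s,b)\in\mathcal F\tag{27}$$

has probability at least $\alpha+\eta$.

Consider any rule of strength $(\alpha,\beta)$ at Δ, and let $H_1$ hold at the above parameter point with $D=\Delta$. For at least one pair $(s,b)\in\mathcal F$, there is probability at least $\eta/|\mathcal F|$ that the rule accepts and (27) holds with that pair.

Compare this with the instance of $H_2$ in which $M$ has the same law and $sw-\Delta(\ell_2-Mb)$ is standard normal and independent of $M$. It also has $D=\Delta$. Its likelihood ratio with respect to the null point is

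$$|s|^{N+1}\exp\big\{\tfrac12|\varepsilon|^2-\tfrac12|s\varepsilon-\Delta(\ell_2-s\ell_1-Mb)|^2\big\},\qquad\varepsilon=w-\Delta\ell_1 .$$

Consequently

$$\beta\ge\frac\eta{|\mathcal F|}\min_{(s,b)\in\mathcal F}|s|^{N+1}\exp\big\{-\tfrac12\big(\Delta\sqrt{\kappa q^*}+K|s|\big)^2\big\}.$$

Letting $\Delta\to\infty$ and then $q^*\downarrow q$ completes the proof.

Wald considered two ways of setting the cut-off point, and the theorems treat them differently. If the two risks are to be balanced with fixed weights, then $\alpha/\beta$ is constant. In that case no rule improves on the best linear one in the order (21), or in the limit (10).

If instead the size α is prescribed, Wald's rule has the best order among convex rules, but this order is only a power of Δ. The contrast persists when the size must be controlled at every distance, as in his formulation. Lemma 4 still applies, and Theorem 3 places the best exponent between $\frac12\kappa q_1$ and $\frac12\kappa q$. The remedy is inexpensive. For any $0<\eta<\alpha$, take the union of Wald's region of size at most $\alpha-\eta$ with Hotelling's region of size η. This rule has size at most α and at least the power of the former region, and its second error is exponentially small in $D^2$.

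---

[1] A. Wald, "On a statistical problem arising in the classification of an individual into one of two groups," *Annals of Math. Stat.*, Vol. 15, 1944.

[2] T. W. Anderson, "An asymptotic expansion of the distribution of the Studentized classification statistic W," *Annals of Stat.*, Vol. 1, 1973; T. Yamada, T. Himeno and T. Sakurai, "Asymptotic cut-off point in linear discriminant rule to adjust the misclassification probability for large dimensions," *Hiroshima Math. J.*, Vol. 47, 2017.

[3] J. Wang, L. Xia, Z. Bao and X. Tong, "Non-splitting Neyman-Pearson classifiers," arXiv:2112.00329. See also X. Tong, L. Xia, J. Wang and Y. Feng, "Neyman-Pearson classification: parametrics and sample size requirement," *J. Machine Learning Res.*, Vol. 21, 2020.

[4] S. Das Gupta, "Optimum classification rules for classification into two multivariate normal populations," *Annals of Math. Stat.*, Vol. 36, 1965.

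[5] T. T. Cai and L. Zhang, "High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data," *J. Roy. Stat. Soc. B*, Vol. 81, 2019.

[6] T. Vaškevičius and N. Zhivotovskiy, "Suboptimality of constrained least squares and improvements via non-linear predictors," *Bernoulli*, Vol. 29, 2023; J. Mourtada and S. Gaïffas, "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression," *J. Machine Learning Res.*, Vol. 23, 2022.

[7] Compare A. H. Bowker, "A representation of Hotelling's T² and Anderson's classification statistic W in terms of simple statistics," in *Studies in Item Analysis and Prediction*, Stanford, 1961.

[8] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerospace Electron. Systems*, Vol. 10, 1974; E. J. Kelly, "An adaptive detection algorithm," ibid., Vol. 22, 1986.

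[9] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Information Theory*, Vol. 35, 1989.

[10] The property stated is Reiter's condition. See J. V. Bondar and P. Milnes, "Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrscheinlichkeitstheorie*, Vol. 57, 1981.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., 1998. By Theorem 4.2.13, a large deviation principle with a good rate function passes to any sequence whose distance from the given one exceeds each fixed η only on negligible events. By Theorem 4.2.1, it passes to continuous images, the rate being minimized over preimages.
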